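# MINIMAX AND RESTRICTED-RISK BAYES ESTIMATION OF MULTIPLE POISSON AND NORMAL MEANS WHEN THE PRIOR IS CHOSEN AFTER SEEING THE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

For estimating $p$ Poisson means under normalized squared error, we ask how much use can be made of a prior if the estimator must stay minimax even when the prior is picked, after the data are seen, from an undisclosed list of $e^{p\kappa}$ candidates. For priors with independent coordinates, every $p\ge2$ and every $0\le\kappa\le\infty$, we construct a procedure which has this property exactly. It minimizes the posterior risk over a convex set of actions.

When the coordinate priors are sampled from a population with a finite overall mean, we find the limiting Bayes risk of the procedure as $p\to\infty$, and prove that no procedure with the same guarantee has a smaller one. The limit is given by a transportation problem with an information constraint. Up to a critical $\kappa$, which is identified, choosing after the data costs no more in the limit than minimaxity itself. For $\kappa=\infty$ the set of actions is free of the prior, and the optimal limiting rule is explicit up to one scalar.

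The construction and its optimality carry over to $p\ge3$ normal means, under a finite second moment. For normal priors with a common variance and normally distributed centers, the limiting risk is obtained in closed form.

## 1. Introduction

Suppose that $X_i$ is Poisson with mean $\theta_i>0$, independently for $i=1,\dots,p$, with $p\ge2$, and that $\theta$ is to be estimated under the loss

$$L(\theta,a)=\sum_{i=1}^p\ell(\theta_i,a_i),\qquad \ell(\theta_i,a_i)=\frac{(a_i-\theta_i)^2}{\theta_i}.\tag{1.1}$$

An estimator is minimax if its risk never exceeds $p$. There are many such estimators, among them $X$ and the rule of Clevenson and Zidek (1975),

$$\delta_{CZ}(X)=\frac{Z}{Z+p-1}\,X,\qquad Z=\sum X_i.\tag{1.2}$$

Discussing Berger (1984), L. Brown suggested choosing among minimax rules by writing down a rough prior and minimizing the posterior risk. DasGupta and Bose (1987) carried this out, for many priors, within a class $\mathcal D$ of estimators which multiply $X$ by a function of $Z$.

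Their guarantee is for a prior fixed in advance, as is usual in the restricted-risk Bayes theory of Hodges and Lehmann (1952), Efron and Morris (1971) and Berger (1982). But a posterior risk is calculated only at the observed $x$, and a rough prior is often settled on with $x$ in view. Different samples then lead to different minimax rules, and the estimator actually in use need not be minimax. Indeed, if $\delta(x)\ne x$, the estimator which uses $\delta$ at $x$ and $X$ elsewhere has risk above $p$ for $\theta$ near $x$. Since $\mathcal D$ contains $X$, it does not permit such a choice. Perlman and Chaudhuri (2012) showed that choosing a shrinkage target from the data can reverse the Stein effect.

This paper determines what remains of Brown's proposal when the guarantee has to survive the choice. The statistician reports a prior, and a procedure turns the report and the data into an estimate. We require minimaxity for every way of picking the report from every list of at most $e^{p\kappa}$ priors. The procedure is not told the list. The case $\kappa=0$ is the restricted-risk Bayes problem over all minimax estimators, and $\kappa=\infty$ leaves the choice entirely free. Subject to this requirement, we minimize the Bayes risk of a statistician whose report is correct.

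The main result, Theorem 2, gives this minimum to first order as $p\to\infty$, for every $\kappa$, for priors with independent coordinates sampled from a population with a finite overall mean. One procedure attains it for all such populations. The answer is most explicit for normal means and point priors with $N(0,\tau^2)$ coordinates. In the limit, protection against a choice among $(4/3)^{p/2}$ such priors costs nothing, while protection against a choice among $2^{p/2}$ of them costs all the savings as $\tau\to\infty$.

George (1986) and Bhagwat, Strawderman and George (2026) combine several declared targets into one minimax rule. There the procedure weighs the targets, whereas here it must withstand any choice made by its user. Koenker and Gu (2026) give a recent treatment of the scalar Hodges–Lehmann problem.

Several of our tools are borrowed. Measuring adaptivity by description length or information comes from Dwork et al. (2015) and Russo and Zou (2020). Nonnegative statistics with mean at most one are used to protect data-dependent decisions by Grünwald (2023). Lemma 5 is a standard channel simulation; see Harsha et al. (2010) and Cuff (2013). Deviations which preserve observable marginals appear, in economics, in Lin and Liu (2024).

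Section 2 constructs the procedure and Section 3 proves its optimality. Section 4 treats unlimited choice, and Section 5 treats normal means. Section 6 gives relative savings losses for conjugate and point priors.

## 2. Derivation of the $\kappa$-minimax rules

Let $\mathcal V$ be the set of probability distributions on $(0,\infty)$, with the weak topology. A *report* is a vector $v\in\mathcal V^p$, standing for the prior $v_1\times\dots\times v_p$. A *procedure* is a measurable function $\delta(x,v)$ with values in $[0,\infty)^p$.

**Definition.** A procedure is *$\kappa$-minimax* if the estimator $x\mapsto\delta(x,v(x))$ is minimax for every function $v(\cdot)$ which takes at most $e^{p\kappa}$ values. For $\kappa=\infty$ every function is allowed.

A minimax estimator has $\delta_i(x)=0$ whenever $x_i=0$, since otherwise its risk is unbounded as $\theta_i\to0$. Call an action with this property *compatible* with $x$. Let $f_u$ be the Poisson mass function with mean $u$. For $v_i\in\mathcal V$ put $b(v_i,0)=0$ and

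$$b(v_i,y)=\frac{\int f_u(y)\,v_i(du)}{\int u^{-1}f_u(y)\,v_i(du)},\qquad y\ge1.$$

For $y\ge1$ this is positive and continuous in $v_i$. Apart from a term free of $a$, the posterior risk of a compatible action is

$$\sum_{i:\,x_i\ge1}\frac{(a_i-b(v_i,x_i))^2}{b(v_i,x_i)}.\tag{2.1}$$

We will pay for the freedom of choice out of the risk saved by $\delta_{CZ}$. For a given $\theta$ write

$$\Lambda=\sum\theta_i,\qquad n=p+\Lambda,\qquad \gamma_\theta=(p-1)^2/n.$$

**Lemma 1.** $R(\theta,\delta_{CZ})\le p-\gamma_\theta$.

**Proof:** Let $x^{+i}$ be $x$ with its $i$th coordinate raised by one. The identity

$$E_\theta[X_iF(X)]=\theta_iE_\theta F(X^{+i})\tag{2.2}$$

gives the familiar formula

$$R(\theta,\delta_{CZ})=p+(p-1)^2E_\theta\Big[\frac1{Z+p}-\frac2{Z+p-1}\Big].$$

The bracket is at most $-1/(Z+p)$. Now apply Jensen's inequality. ∎

We next define two tests of a value $\theta$. The first measures its fit to the data:

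$$D(x)=\max\Big\{\Big|\sum x_i-\Lambda\Big|,\ \max_{0\le y\le p}\ \sup_{s>0}\Big|\sum_{i:\,\theta_i\le s}\big(1\{x_i=y\}-f_{\theta_i}(y)\big)\Big|\Big\}.$$

The second asks whether, if $\theta$ were true, the report would know too much about the sampling error. Fix bounded continuous functions $\phi_1,\phi_2,\dots$ on $(0,\infty)\times\mathcal V\times\mathbb Z_+$ such that the Kullback–Leibler divergence of any two distributions on this space is

$$KL(Q\|Q')=\sup_k\{E_Q\phi_k-\log E_{Q'}e^{\phi_k}\}.\tag{2.3}$$

Such a sequence exists by the Donsker–Varadhan formula (Dupuis and Ellis (1997), Section 1.4): embed the space in a compact metric space and take a dense sequence of continuous functions. By inserting copies of the zero function we arrange that $|\phi_k|\le\sqrt k$. Put

$$\bar\phi_k(\theta_i,v_i,x_i)=\phi_k(\theta_i,v_i,x_i)-\log\sum_yf_{\theta_i}(y)e^{\phi_k(\theta_i,v_i,y)},$$

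$$W(x,v)=\max_{k\le p}\sum_i\bar\phi_k(\theta_i,v_i,x_i).$$

Say that $\theta$ is *rejected* at $(x,v)$ if $D(x)\ge n^{3/4}$ or $W(x,v)\ge p\kappa+n^{3/4}$. Let $H(x)=\Lambda+\sum x_i/\theta_i$.

**Lemma 2.** There is an absolute constant $C$ such that, for every $\theta$ and every $v(\cdot)$ taking at most $e^{p\kappa}$ values,

$$E_\theta\big[H(X);\ \theta\text{ is rejected at }(X,v(X))\big]\le C/n^2.$$

**Proof:** Since $E_\theta H=n$, we may assume that $n$ is large. Let $F$ be the set of $x$ at which $\theta$ is rejected for some $v$ in the range of $v(\cdot)$. By (2.2),

$$E_\theta[H;F]=\Lambda P_\theta(X\in F)+\sum_iP_\theta(X^{+i}\in F).$$

Raising one coordinate changes $D$ by at most $1$ and $W$ by at most $2\sqrt p$. Hence, with $d=n^{3/4}-2\sqrt n$,

$$\begin{aligned}E_\theta[H;F]&\le n\{P_\theta(D\ge d)+P_\theta(\max_vW\ge p\kappa+d)\}\\&\le n\{2e^{-d^2/4n}+2p(p+1)e^{-2d^2/p}+pe^{-d}\}.\end{aligned}$$

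The first term is Bernstein's bound for $Z$. The second is Hoeffding's bound for the remaining sums in $D$, of which there are at most $p(p+1)$. The third follows from $E_\theta\exp\sum_i\bar\phi_k=1$, Markov's inequality, and a union bound over $k$ and $v$; it is absent if $\kappa=\infty$. Since $p\le n$, the total is $O(n^{-2})$. ∎

Very small means need a separate allowance, because their losses are rare and large. Put

$$\eta=p^{-1/8},\qquad N=\#\{i:\theta_i\le\eta\},\qquad S(x)=\sum_{i:\,\theta_i\le\eta}x_i/\theta_i,$$

and define

$$e_\theta(x,v)=1-\frac1p+\frac{S(x)-N}{2\sqrt{p(N+1)}}+\frac{n^2}{Cp}\,H(x)\,1\{\theta\text{ is rejected at }(x,v)\}.\tag{2.4}$$

The sum of the first three terms is nonnegative. The set of permitted actions is

$$\mathcal A_\kappa(x,v)=\{a\text{ compatible with }x:\ L(\theta,a)\le L(\theta,\delta_{CZ}(x))+\gamma_\theta e_\theta(x,v)\text{ for all }\theta\}.\tag{2.5}$$

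It is compact and convex, and it contains $\delta_{CZ}(x)$. Let $\delta^\kappa(x,v)$ be the unique point of this set which minimizes the posterior risk (2.1). For fixed $x$, each $e_\theta$ is bounded and upper semicontinuous in $v$. The sets (2.5) therefore have a closed graph and lie in one compact set, and so $\delta^\kappa$ is measurable.

**Theorem 1.** For every $p\ge2$ and $0\le\kappa\le\infty$, the procedure $\delta^\kappa$ is $\kappa$-minimax. The set $\mathcal A_\infty(x)$ does not depend on $v$, and every estimator with $\delta(x)\in\mathcal A_\infty(x)$ for all $x$ is minimax.

**Proof:** Since $E_\theta S=N$, Lemma 2 gives $E_\theta e_\theta(X,v(X))\le1$. By (2.5) and Lemma 1, any estimator with values in $\mathcal A_\kappa(x,v(x))$ has risk at most $p$. For $\kappa=\infty$ the second test never rejects, so $v$ plays no part. ∎

In particular, one may minimize the posterior risk over $\mathcal A_\infty(x)$ for any prior, with independent coordinates or not, chosen in any manner.

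The next Lemma shows that the sets (2.5) are large. From now on $G$ is a distribution on $(0,\infty)$ with finite mean $\mu$, and $m(y)=\int f_u(y)\,G(du)$. Also $I(V;Y\mid\Theta)$ denotes conditional mutual information, in natural units.

**Lemma 3.** Along a sequence $p\to\infty$, let $x$ be data, $v$ a report, and $a\in[0,K]^p$ a compatible action, with $K\ge1$ fixed. Suppose that $\sum x_i/p\to\mu$, and that the empirical distribution of the $(v_i,x_i,a_i)$ converges weakly to the law of $(V,Y,A)$, where $Y\sim m$. Suppose also that $E\ell(\Theta,A)<1$ for every way of adjoining a variable $\Theta$ such that

$$\Theta\sim G,\qquad Y\mid\Theta\sim\text{Poisson}(\Theta),\qquad I(V;Y\mid\Theta)\le\kappa.\tag{2.6}$$

Then $a\in\mathcal A_\kappa(x,v)$ for all large $p$.

**Proof:** If not, then along a subsequence there are vectors $\theta$ which violate the inequality in (2.5). We always have $L(\theta,a)\le K^2H(x)$, while a rejected $\theta$ has $\gamma_\theta e_\theta\ge pH(x)/2C$. So for large $p$ the violating $\theta$ is not rejected. The bound $|\sum x_i-\Lambda|<(p+\Lambda)^{3/4}$ then gives $\Lambda/p\to\mu$, and hence $D=O(p^{3/4})$.

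We first identify the limiting behavior of these $\theta$. Their empirical distributions are tight on $[0,\infty)$. Since $D=o(p)$, every limit point has Poisson mixture $m$. The generating function of a Poisson mixture determines the Laplace transform of the mixing distribution, so the limit is $G$. In particular $N=o(p)$.

Passing to a further subsequence, the empirical distribution of the $(\theta_i,v_i,x_i,a_i)$ converges to the law of some $(\Theta,V,Y,A)$. Using $D=o(p)$ again, $Y$ given $\Theta$ is Poisson$(\Theta)$. Let $Q$ be the law of $(\Theta,V,Y)$, and let $Q'$ be obtained by keeping $(\Theta,V)$ and drawing $Y$ afresh from $f_\Theta$. The second test and Jensen's inequality give, for every $k$,

$$\kappa\ge E_Q\bar\phi_k\ge E_Q\phi_k-\log E_{Q'}e^{\phi_k}.$$

By (2.3), $I(V;Y\mid\Theta)=KL(Q\|Q')\le\kappa$. Thus (2.6) holds, and $E\ell(\Theta,A)<1$.

We now bound the left side of (2.5). Fix $s>0$. The sum of $1\{x_i\ge1\}-(1-e^{-\theta_i})$ over $\eta<\theta_i\le u$ is at most $2D$ for every $u$. Writing $1/\theta_i=\int_{\theta_i}^\infty u^{-2}du$ and using $1-e^{-\theta_i}\le\theta_i$, we get

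$$\sum_{i:\,\theta_i\le s,\ x_i\ge1}\frac1{\theta_i}\le S(x)+\#\{i:\theta_i\le s\}+\frac{2D}{\eta}.$$

Here $D/\eta=o(p)$. Therefore

$$\begin{aligned}L(\theta,a)&\le\Lambda-2\sum a_i+\sum\frac{a_i^2}{\max(\theta_i,s)}+K^2\sum_{i:\,\theta_i\le s,\ x_i\ge1}\frac1{\theta_i}\\&\le K^2S(x)+p\{E\ell(\Theta,A)+K^2G((0,s])+o(1)\}.\end{aligned}\tag{2.7}$$

For the right side, the multiplier in (1.2) tends to $\mu/(1+\mu)$. Since $\ell$ is nonnegative and continuous,

$$\liminf\frac1pL(\theta,\delta_{CZ}(x))\ge E\,\ell\Big(\Theta,\frac{\mu Y}{1+\mu}\Big)=\frac\mu{1+\mu}.$$

Also $\gamma_\theta/p\to1/(1+\mu)$. Because $N=o(p)$, we have $N/\sqrt{p(N+1)}\to0$ and $\gamma_\theta/\sqrt{p(N+1)}\to\infty$. So the right side of (2.5) is at least $K^2S(x)+p(1-o(1))$. For small $s$ and large $p$ this exceeds (2.7), a contradiction. ∎

## 3. The least Bayes risk of a $\kappa$-minimax rule

A procedure can always be tailored to one particular report, so we judge it over a population of priors. Let $\nu$ be a distribution on $\mathcal V$, and let $P$ be the law of $(\Theta,V,Y)$ when

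$$V\sim\nu,\qquad\Theta\mid V\sim V,\qquad Y\mid\Theta,V\sim\text{Poisson}(\Theta).$$

We assume only that the marginal law $G$ of $\Theta$ has a finite mean $\mu$. Let $(\theta_i,V_i,X_i)$ be independent with law $P$, write $\mathbf V=(V_1,\dots,V_p)$, and put

$$\bar r_p(\delta)=\frac1pEL(\theta,\delta(X,\mathbf V)).$$

This is the average Bayes risk, per coordinate, of a statistician whose report is correct. A degenerate $\nu$ gives a single i.i.d. prior.

Let $\mathcal Q_\kappa$ be the set of laws $Q$ of $(\Theta,V,Y)$ such that

$$(\Theta,Y)\text{ and }(V,Y)\text{ have the same laws as under }P,\qquad I(Q):=I(V;Y\mid\Theta)\le\kappa.\tag{3.1}$$

These describe reports which look correct but have been fitted to the data. A *rule* will be a measurable function $g(V,Y)\ge0$ which vanishes when $Y=0$. Write $r(Q,g)=E_Q\ell(\Theta,g)$, and define

$$T_\kappa(g)=\sup_{Q\in\mathcal Q_\kappa}r(Q,g),\qquad r_\kappa=\inf\{r(P,g):T_\kappa(g)\le1\}.\tag{3.2}$$

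We note four facts.

1. As in Lemma 3, $I(Q)=KL(Q\|Q')$, where $Q'$ is affine and continuous in $Q$. So $I$ is convex and lower semicontinuous. The marginals being fixed, $\mathcal Q_\kappa$ is convex and weakly compact. Also $I(Q)$ is at most the entropy of $Y$, which is finite.
2. If $F_1$ is bounded and $F_2$ is integrable, then $E_Q[F_1(V,Y)F_2(\Theta,Y)]$ is continuous on $\mathcal Q_\infty$. To see this, approximate first $F_2$ and then $F_1$ in $L^1$ by bounded continuous functions. The errors are uniform in $Q$.
3. The rule $g_0=\mu Y/(1+\mu)$ has $r(Q,g_0)=\mu/(1+\mu)<1$ for every $Q\in\mathcal Q_\infty$.
4. If $I(Q)=0$, then $Y$ given $(\Theta,V)$ is Poisson$(\Theta)$. Identifiability of Poisson mixtures, applied given $V$, shows that $Q=P$. Hence $r_0=r(P,b)<1$, where $b=b(V,Y)$.

**Lemma 4.** (a) $r_\kappa$ is the infimum of $r(P,g)$ over bounded rules with $T_\kappa(g)<1$.

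(b) There are $t\ge0$ and $Q^*\in\mathcal Q_\kappa$ such that, for every rule $g$,

$$r(P,g)+t\,r(Q^*,g)\ge r_\kappa+t.\tag{3.3}$$

**Proof:** We have $\ell(\Theta,\min(g,K))\le\ell(\Theta,g)+(\Theta-K)_+$. So truncation at $K$ raises each $r(Q,g)$ by at most $E(\Theta-K)_+$, which tends to zero. Part (a) follows on mixing $g$ with a small multiple of $g_0$ and then truncating.

On the convex set of bounded rules, $r(P,\cdot)$ and $T_\kappa$ are convex, and they are finite because $E[1/\Theta;Y\ge1]\le1$. Some bounded rule has $T_\kappa<1$. The Lagrange multiplier theorem therefore gives $t\ge0$ with

$$\inf_g\ \sup_{Q\in\mathcal Q_\kappa}\{r(P,g)+t\,r(Q,g)\}=r_\kappa+t.$$

The expression in braces is convex in $g$. By facts 1 and 2, it is affine and continuous in $Q$ on a compact convex set. Under these conditions the minimax theorem of Fan (1953) replaces $\inf\sup$ by $\max\inf$. This proves (3.3) for bounded rules, and truncation extends it to all rules. ∎

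The next Lemma shows that the laws in $\mathcal Q_\kappa$ can be imitated by choosing from a list.

**Lemma 5.** Let $Q\in\mathcal Q_\infty$, and suppose that $I(Q)<\kappa$ or $\kappa=\infty$. There are laws $\tilde Q_p$ of $(\theta,\mathbf V,X)$, whose total variation distance from the product law $Q^p$ tends to zero, such that every $\kappa$-minimax procedure satisfies

$$E_{\tilde Q_p}L(\theta,\delta(X,\mathbf V))\le p.\tag{3.4}$$

**Proof:** If $\kappa=\infty$, take $\tilde Q_p=Q^p$, and represent $\mathbf V$ as a function of $\theta$, $X$ and an independent uniform variable. Conditioning on $\theta$ and that variable gives (3.4).

Otherwise, choose $\kappa'$ with $I(Q)<\kappa'<\kappa$, and put $c=e^{p\kappa'}$ and $M=\lfloor e^{p\kappa}\rfloor$. Draw $\theta$ from $G^p$. Given $\theta$, draw $M$ independent reports from $Q^p(dv\mid\theta)$, and independently draw the Poisson vector $X$. Let $J$ be the density of $Q^p(dv\mid\theta,X)$ with respect to $Q^p(dv\mid\theta)$. Go through the list, accepting each report with probability $J1\{J\le c\}/c$ by means of independent uniform variables. Let $\mathbf V$ be the first report accepted, or the first in the list if none is accepted.

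Given $\theta$, the list and the uniform variables, $X$ is still Poisson with mean $\theta$, and $\mathbf V$ is a function of $X$ with at most $M$ values. This gives (3.4).

Put $\alpha=Q^p(J\le c\mid\theta,X)$. Given $(\theta,X)$, each trial succeeds with probability $\alpha/c$, and an accepted report has law $Q^p(dv\mid\theta,X,J\le c)$. The total variation distance is therefore at most

$$E\{1-\alpha+e^{-\alpha M/c}\}.$$

Under $Q^p$, $\log J$ is a sum of $p$ i.i.d. terms with mean $I(Q)<\kappa'$. Hence $\alpha\to1$ in probability. Since $M/c\to\infty$, the distance tends to zero. ∎

**Theorem 2.** Let $0\le\kappa\le\infty$, and let $\nu$ be any population with $\mu<\infty$. Then

$$\lim_{p\to\infty}\bar r_p(\delta^\kappa)=\lim_{p\to\infty}\ \inf\{\bar r_p(\delta):\delta\text{ is }\kappa\text{-minimax}\}=r_\kappa.$$

**Proof:** By Theorem 1, it suffices to bound the risk of $\delta^\kappa$ from above and the risk of an arbitrary $\kappa$-minimax procedure from below.

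*Upper bound.* Let $g$ be a bounded rule with $T_\kappa(g)<1$, and put $a_i=g(V_i,X_i)$. By the strong law for empirical distributions, the hypotheses of Lemma 3 hold almost surely, with $A=g(V,Y)$. So the event $B_p=\{a\notin\mathcal A_\kappa(X,\mathbf V)\}$ has probability tending to zero.

The posterior risk of $\delta^\kappa$ is at most that of $a$ off $B_p$, and is always at most that of $\delta_{CZ}$. Hence

$$\bar r_p(\delta^\kappa)\le r(P,g)+E\Big[\frac1p\sum\Big(\frac{X_i^2}{\theta_i}+\theta_i\Big);B_p\Big].$$

Averages of integrable i.i.d. variables are uniformly integrable, so the last term tends to zero. Lemma 4(a) gives $\limsup\bar r_p(\delta^\kappa)\le r_\kappa$.

*Lower bound.* For each $p$, let $\delta$ be $\kappa$-minimax. Each $\delta(\cdot,v)$ is minimax, so its actions are compatible. This already gives $\bar r_p(\delta)\ge r(P,b)$, which settles $\kappa=0$.

For $\kappa>0$, take $t$ and $Q^*$ from Lemma 4. For $0<s<1$ put

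$$Q=(1-s)Q^*+sP,\qquad t'=t/(1-s).$$

By convexity of $I$, Lemma 5 applies to $Q$. With $\ell_K=\min(\ell,K)$, it yields

$$\bar r_p(\delta)+t'\ge\frac1p\sum_i\big\{E_{P^p}\ell_K(\theta_i,\delta_i)+t'E_{Q^p}\ell_K(\theta_i,\delta_i)\big\}-o(1).\tag{3.5}$$

The pair $(X,\mathbf V)$ has the same law under $P^p$ and $Q^p$. Under either, the conditional law of $\theta_i$ given this pair depends only on $(V_i,X_i)$. So each term in braces is at least $E\psi_K(V,Y)$, where

$$\psi_K=\inf_a\big\{E_P[\ell_K(\Theta,a)\mid V,Y]+t'E_Q[\ell_K(\Theta,a)\mid V,Y]\big\},$$

and $a=0$ is imposed when $Y=0$.

The functions being minimized are continuous on the compact interval $[0,\infty]$ and increase with $K$. Their minima therefore increase to $\psi_\infty$, the minimum for the untruncated loss. That minimum is attained by a rule $g$, obtained by minimizing a quadratic. By monotone convergence, $t'Q\ge tQ^*$ and (3.3),

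$$\liminf\bar r_p(\delta)+t'\ge r(P,g)+t'r(Q,g)\ge r_\kappa+t.$$

Now let $s\to0$. ∎

DasGupta and Bose (1987) linked the restricted-risk Bayes problem in $\mathcal D$ with $\Gamma$-minimaxity under $\varepsilon$-contamination. There is a similar link here, in which the contamination affects the joint law of the parameter, the report and the data. Define

$$\kappa_c=\inf\{I(Q):Q\in\mathcal Q_\infty,\ r(Q,b)>1\},\qquad\inf\emptyset=\infty.\tag{3.6}$$

**Theorem 3.** Assume $\mu<\infty$. Let $t$ and $Q^*$ be as in Lemma 4, and put $\varepsilon=t/(1+t)$.

(a) The infimum in (3.2) is attained by the rule $g^*$ given, for $Y\ge1$, by

$$\frac1{g^*}=\frac{1-\varepsilon}{b}+\varepsilon E_{Q^*}\Big[\frac1\Theta\,\Big|\,V,Y\Big].$$

Among rules, $g^*$ is $\Gamma$-minimax for $\Gamma=\{(1-\varepsilon)P+\varepsilon Q:Q\in\mathcal Q_\kappa\}$.

(b) $r_\kappa=r_0$ if and only if $\kappa\le\kappa_c$.

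(c) If $b(V,Y)\le KY$ almost surely for some $K$, then $\kappa_c>0$. This covers priors with a common bounded support, and gamma priors with bounded shape parameters.

**Proof:** (a) Put $P^*=(1-\varepsilon)P+\varepsilon Q^*$. For every rule,

$$r(P^*,g)=r(P^*,g^*)+E[(g-g^*)^2/g^*;\,Y\ge1].$$

By (3.3), $r(P^*,g^*)\ge(1-\varepsilon)r_\kappa+\varepsilon$. A minimizing sequence $g_k$ in (3.2) has $r(P^*,g_k)\le(1-\varepsilon)r_\kappa+\varepsilon+o(1)$. So a subsequence converges to $g^*$ almost surely. This holds under every $Q\in\mathcal Q_\kappa$, since the law of $(V,Y)$ is fixed. Fatou's lemma gives $T_\kappa(g^*)\le1$ and $r(P,g^*)=r_\kappa$.

The maximum risk of $g^*$ over $\Gamma$ is thus at most $(1-\varepsilon)r_\kappa+\varepsilon$, and by (3.3) no rule does better.

(b) The minimizer $b$ of $r(P,\cdot)$ is unique. So by (a), $r_\kappa>r_0$ exactly when some $Q\in\mathcal Q_\kappa$ has $r(Q,b)>1$. Such a $Q$ has $0<I(Q)<\infty$, and mixing it with a little of $P$ lowers $I$ while keeping $r(Q,b)>1$. It therefore exists exactly when $\kappa>\kappa_c$.

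(c) Since $E(Y^2/\Theta)=1+\mu$, fact 2 with $F_1=(b/Y)^2$ and $F_2=Y^2/\Theta$ shows that $r(\cdot,b)$ is continuous. If $\kappa_c=0$, compactness would give $Q\in\mathcal Q_0$ with $r(Q,b)\ge1$, contrary to fact 4. ∎

Under (c), then, a statistician may look through exponentially many priors and remain exactly minimax. In the limit, a correct report loses nothing more by this protection than it loses by minimaxity alone.

## 4. Unlimited choice of the prior

When $\kappa=\infty$, the worst case is found by sorting. Let $A\ge0$ be integrable, jointly distributed with $Y$, and zero when $Y=0$. For $y\ge1$, let $a_y$ and $w_y$ be the nondecreasing quantile functions of $A$ and of $1/\Theta$ given $Y=y$.

Only the term $A^2/\Theta$ of the loss depends on how $A$ and $\Theta$ are coupled given $Y$. The rearrangement inequality says that the mean product of two nonnegative variables is largest when they are similarly ordered, and smallest when they are oppositely ordered. The largest possible value of $E\ell(\Theta,A)$ is therefore

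$$T(A)=E[\Theta;Y=0]+\sum_{y\ge1}m(y)\int_0^1\ell\big(1/w_y(u),a_y(u)\big)\,du.\tag{4.1}$$

In particular $T_\infty(g)=T(g)$ for integrable rules.

Call a family of nonempty action sets $\mathcal A(x)$ *symmetric* if it commutes with permutations of the coordinates. The family $\mathcal A_\infty$ is symmetric. The following Theorem shows that, apart from the boundary case $T=1$, it eventually contains every bounded estimate with a limiting empirical distribution that any symmetric competitor can offer. The estimate may come from a dependent prior, or from no prior.

**Theorem 4.** Let $\theta$ run through a sequence of vectors whose empirical distributions converge to $G$, with $\Lambda/p\to\mu$. Let $a(X)\in[0,K]^p$ be compatible with $X$, and suppose that the empirical distribution of the $(X_i,a_i(X))$ converges in probability to the law of $(Y,A)$.

(a) If $T(A)<1$, then $P_\theta(a(X)\in\mathcal A_\infty(X))\to1$.

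(b) Let $\mathcal A$ be symmetric for each $p$, and suppose that every estimator with values in $\mathcal A(x)$ is minimax. If $P_\theta(a(X)\in\mathcal A(X))\to1$, then $T(A)\le1$.

**Proof:** By Chebyshev's inequality, $Z/p\to\mu$ and the empirical distribution of the $(\theta_i,X_i)$ converges to the law of $(\Theta,Y)$, both in probability. By passing to subsequences, we may take all the convergences to be almost sure. Part (a) is then Lemma 3 with a constant report.

For (b), let $\tilde a(x)$ be $a(x)$ rearranged, within each set $\{i:x_i=y\}$, into the same order as the $1/\theta_i$. This permutation fixes $x$, so $\tilde a(x)\in\mathcal A(x)$ whenever $a(x)\in\mathcal A(x)$. Hence

$$E_\theta[L(\theta,\tilde a(X));\ a(X)\in\mathcal A(X)]\le p.$$

For each $y\ge1$, the two empirical quantile functions converge almost everywhere to $a_y$ and $w_y$. Fatou's lemma gives $\liminf L(\theta,\tilde a(X))/p\ge T(A)$ almost surely. A second application gives $T(A)\le1$. ∎

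We now find $g^*$. Let $b_y$ be the quantile function of $b(V,Y)$ given $Y=y\ge1$. For $0\le\varepsilon<1$, put

$$h_y(u)=\frac{1-\varepsilon}{b_y(u)}+\varepsilon w_y(u),\qquad0<u<1.$$

This function is integrable, because $1/b=E_P[1/\Theta\mid V,Y]$. Let $\bar h_y$ be the derivative of the least concave majorant of $u\mapsto\int_0^uh_y$. This is the decreasing regression of $h_y$; see Barlow et al. (1972).

On an interval where $b_y$ is constant, $h_y$ is nondecreasing, so $\bar h_y$ is constant. We may therefore define a rule $g_\varepsilon$ by replacing the Bayes estimate $b_y(u)$ with $1/\bar h_y(u)$.

**Theorem 5.** Let $\kappa=\infty$ and $\mu<\infty$. If $T(b)\le1$, then $r_\infty=r(P,b)$. Otherwise the equation $T(g_\varepsilon)=1$ has a root in $(0,1)$, and $r_\infty=r(P,g_\varepsilon)$ for every such root.

**Proof:** The first assertion is immediate. For the second, we show that $g_\varepsilon$ minimizes $(1-\varepsilon)r(P,g)+\varepsilon T(g)$. A rule with finite risk is integrable. If its conditional quantile functions are $a_y$, the rearrangement inequality gives

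$$(1-\varepsilon)r(P,g)+\varepsilon T(g)\ge\mu+\sum_{y\ge1}m(y)\int_0^1(a_y^2h_y-2a_y),\tag{4.2}$$

with equality when $g$ is a nondecreasing function of $b$ given $Y$.

Now $\int_u^1h_y\ge\int_u^1\bar h_y$ for every $u$, with equality where the majorant touches. Since $a_y^2$ is nondecreasing, integration over its level sets gives

$$\int(a_y^2h_y-2a_y)\ge\int(a_y^2\bar h_y-2a_y)\ge-\int1/\bar h_y.$$

Both inequalities are equalities for $a_y=1/\bar h_y$, whose level sets begin at points of contact. This rule is integrable, because Jensen's inequality gives $\int1/\bar h_y\le\int1/h_y\le\int b_y/(1-\varepsilon)$. So $g_\varepsilon$ is a minimizer, and by strict convexity it is the only one.

By Theorem 3(a), $g^*=g_\varepsilon$ for $\varepsilon=t/(1+t)$. If $T(b)>1$, then $t>0$, and (3.3) forces $T(g^*)=1$. Conversely, at any root the minimizing property gives $r(P,g_\varepsilon)\le r(P,g)$ for every $g$ with $T(g)\le1$. ∎

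## 5. The normal case

Let now $X\sim N(\theta,I_p)$ with $p\ge3$, and let $\ell(\theta_i,a_i)=(a_i-\theta_i)^2$. Take $\mathcal V$ to be the distributions on the real line, $b$ the posterior mean, and $\mu=E\Theta^2$. Actions and rules are real valued, with no compatibility condition, and the functions $v(\cdot)$ are measurable.

In the construction, replace $\delta_{CZ}$ by the positive-part James–Stein estimator, and put

$$n=p+|\theta|^2,\qquad\gamma_\theta=(p-2)^2/n,\qquad H=n,\qquad S=N=0.$$

Define $W$ with the normal density in place of $f$. With $q_1,q_2,\dots$ an enumeration of the rationals, put

$$D(x)=\max\Big\{\big||x|^2-n\big|,\ \max_{k\le p}\sup_s\Big|\sum_{j:\,\theta_j\le s}\big(e^{\mathrm iq_kx_j}-e^{\mathrm iq_k\theta_j-q_k^2/2}\big)\Big|\Big\}.$$

The procedure $\delta^\kappa$ is the Euclidean projection of the posterior mean on the set (2.5).

**Theorem 6.** With these definitions, Theorem 1 holds for every $p\ge3$, and Theorem 2 holds whenever $E\Theta^2<\infty$.

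**Proof:** We list the steps which used the Poisson model.

Lemma 1 follows from the James–Stein risk $p-(p-2)^2E|X|^{-2}$, Jensen's inequality, and the fact that taking the positive part lowers the risk.

In Lemma 2 no shift is needed, since $H$ is constant. Bernstein's bound for the noncentral chi-square gives $P_\theta(||X|^2-n|\ge n^{3/4})\le2e^{-c\sqrt n}$ for an absolute $c>0$. The other terms are bounded by Hoeffding's and Markov's inequalities as before.

In Lemma 3, assume $|a_i|\le K$ and $|x|^2/p\to1+\mu$. A rejected $\theta$ cannot violate (2.5) for large $p$, since $L(\theta,a)\le2K^2H$ and $\gamma_\theta e_\theta\ge pH/3C$. For the other $\theta$ we have $|\theta|^2/p\to\mu$. In any joint limit, the test $D$ shows that $Y$ given $\Theta$ is $N(\Theta,1)$, and characteristic functions then show that $\Theta\sim G$. The information bound is unchanged. Since second moments converge, $L(\theta,a)/p\to E(A-\Theta)^2<1$. The James–Stein multiplier tends to $\mu/(1+\mu)$, so the right side of (2.5) is again at least $p(1-o(1))$.

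In Lemma 4, truncation at $\pm K$ costs at most $E(|\Theta|-K)_+^2$, and fact 2 is applied to $g\Theta$. Facts 3 and 4 are unchanged. Lemma 5 is also unchanged, as it did not need $I(Q)$ to be finite when $\kappa=\infty$.

In Theorem 2, uniform integrability follows from the bound $2|X|^2+2|\theta|^2$ on the loss of the positive-part estimator. The infimum defining $\psi_K$ is taken over $[-\infty,\infty]$. ∎

## 6. RSL's for conjugate and point priors

Following Efron and Morris (1971), the limiting relative savings loss is

$$\mathrm{RSL}=\frac{r_\kappa-r_B}{1-r_B},$$

where $r_B$ is the unrestricted Bayes risk per coordinate. In the normal problem $r_0=r_B$. In the Poisson problem $r_0$ can exceed $r_B$, because a minimax rule must estimate zero at a zero count. We begin with three Poisson examples.

**Example 1.** For a single i.i.d. prior, $\mathcal Q_\infty=\{P\}$, so $r_\kappa=r_0$ for every $\kappa$. For the gamma prior with shape $\alpha\ge1$ and rate $\lambda$,

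$$r_B=\frac1{1+\lambda},\qquad r_0=\mu-Eb=\frac{1+(\alpha-1)\{\lambda/(1+\lambda)\}^\alpha}{1+\lambda}.$$

By contrast, every multiple of $X$ has loss at least $\Lambda-Z^2/\sum(X_i^2/\theta_i)$. The limiting Bayes risk per coordinate in $\mathcal D$ is therefore at least $\mu/(1+\mu)$. For $\alpha=10$ and $\lambda=2$, the limiting RSL is at least $.75$ in $\mathcal D$. It is $.078$ for $\delta^\infty$, although $\delta^\infty$ carries the stronger guarantee.

**Example 2.** Let $V$ be the point mass at $4$ or at $9$, with equal probabilities. For each $y\ge1$, move mass $\frac12\min\{f_4(y),f_9(y)\}$ from each correct pairing of $\Theta$ and $V$ to an incorrect one. The resulting $Q$ is in $\mathcal Q_\infty$, and

$$r(Q,b)\ge\frac12\Big(\frac{25}4+\frac{25}9\Big)\sum_{y\ge1}\min\{f_4(y),f_9(y)\}>1.4.$$

By Theorem 3, $0<\kappa_c<\infty$.

**Example 3.** Let $V$ be the point mass at $\Theta$, where $\Theta$ is exponential with rate $\lambda$. Then $r_B=0$ and $r_0=\lambda/(1+\lambda)^2$. Put $\bar b=Y/(1+\lambda)$, and let $Q$ make $V$ and $\Theta$ independent given $Y$. Then

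$$r(Q,g)=\frac1{1+\lambda}+E\Big[\frac{(g-\bar b)^2}{\bar b};Y\ge1\Big],$$

so the last expectation is below $\lambda$ whenever $T_\infty(g)\le1$.

By convexity, $\ell(\Theta,g)\ge\ell(\Theta,\bar b)+2(g-\bar b)(\bar b/\Theta-1)$. For $Y\ge2$,

$$E[\ell(\Theta,\bar b)\mid Y]=\frac1{1+\lambda},\qquad E[\bar b(\bar b/\Theta-1)^2\mid Y]=\frac{\bar b}{Y-1}\le2.$$

Integrating over $\{Y\ge2\}$ and applying the Cauchy–Schwarz inequality gives

$$r_\infty\ge(1+\lambda)^{-3}-\sqrt{8\lambda}.$$

As $\lambda\to0$, the RSL thus tends to $0$ when $\kappa=0$, and to $1$ when $\kappa=\infty$.

In the normal problem the whole curve can be found. Let $V=N(M,\sigma^2)$, where $M\sim N(0,\tau^2)$, $\sigma\ge0$ and $\tau>0$. Put

$$\beta_0=\frac{\sigma^2}{1+\sigma^2},\qquad\beta=\frac{\sigma^2+\tau^2}{1+\sigma^2+\tau^2},\qquad\rho_0=\sqrt{1-\beta_0/\beta}.$$

For finite $\kappa$, let $\rho_\kappa$ be the least $\rho\in[-1,1]$ with

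$$\beta(\rho_0-\rho)^2\le(e^{2\kappa}-1)(1-\rho^2),$$

and let $\rho_\infty=-1$.

**Theorem 7.** For this population of normal priors, $r_B=\beta_0$ and

$$r_\kappa=\beta_0+\Big(\sqrt\beta\,(\rho_0-\rho_\kappa)-\sqrt{1-\beta+\beta\rho_\kappa^2}\Big)_+^2.\tag{6.1}$$

**Proof:** The posterior mean is $b=(1-\beta_0)M+\beta_0Y$, with risk $\beta_0$. Define $\xi$ and $\zeta$ by

$$b=\beta Y+\sqrt\beta\,\rho_0\,\xi,\qquad\Theta=\beta Y+\sqrt\beta\,\zeta.$$

Under every $Q\in\mathcal Q_\infty$, each of $\xi$ and $\zeta$ is standard normal and independent of $Y$. The covariance matrix of $(\Theta,M,Y)$ is thus determined by $\rho=E_Q\xi\zeta$. Let $Q_\rho$ be the jointly normal law with this matrix. It belongs to $\mathcal Q_\infty$, and $P=Q_{\rho_0}$.

The variable $M$ is proportional to $\xi+\sqrt\beta\rho_0Y$. Under $Q_\rho$ this equals

$$\rho\Theta/\sqrt\beta+\sqrt\beta(\rho_0-\rho)Y+\sqrt{1-\rho^2}\,\xi',$$

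where $\xi'$ is standard normal and independent of $(\Theta,Y)$. Hence, reading $0/0$ as $0$,

$$I(Q_\rho)=\frac12\log\Big\{1+\frac{\beta(\rho_0-\rho)^2}{1-\rho^2}\Big\}.$$

The conditional entropy of $Y$ given $\Theta$ is fixed, and for a given covariance matrix the normal law maximizes the conditional entropy of $Y$ given $(\Theta,M)$. So $I(Q)\ge I(Q_\rho)$. It follows that $\rho\ge\rho_\kappa$ throughout $\mathcal Q_\kappa$, and that $Q_{\rho_\kappa}\in\mathcal Q_\kappa$.

For a rule $g$ of finite risk, put $c=E(g\xi)$. Then

$$r(Q_\rho,g)=E(g-\beta Y-\sqrt\beta\rho\xi)^2+\beta(1-\rho^2)\ge(c-\sqrt\beta\rho)^2+\beta(1-\rho^2).\tag{6.2}$$

Taking $\rho=\rho_\kappa$, the constraint $T_\kappa(g)\le1$ forces

$$c\le c_\kappa:=\sqrt\beta\rho_\kappa+\sqrt{1-\beta+\beta\rho_\kappa^2}.$$

Taking $\rho=\rho_0$ then shows that $r_\kappa$ is at least (6.1).

For the reverse inequality, use $g=\beta Y+c\xi$ with $c=\min(\sqrt\beta\rho_0,c_\kappa)\ge0$. Its risk under any $Q$ is $\beta+c^2-2c\sqrt\beta\rho$. This is at most $1$ for $\rho\ge\rho_\kappa$, and equals (6.1) for $\rho=\rho_0$. ∎

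For point priors ($\sigma=0$), the RSL equals $r_\kappa$. If $\beta\le1/4$, it vanishes for every $\kappa$. If $\beta>1/4$, it vanishes exactly when

$$\kappa\le\kappa_c=\frac12\log\frac{5\beta-1}{4\beta-1},$$

and this critical value always exceeds $\frac12\log\frac43$. As $\tau\to\infty$,

$$r_\kappa\to\min\{1,\ (3-4e^{-2\kappa})_+^2\},$$

which equals $1$ from $\kappa=\frac12\log2$ onward. These are the two list sizes quoted in the Introduction.

**Table 1: Limiting RSL of $\delta^\kappa$ for normal means and point priors**

| $\tau^2$ | $\kappa_c$ | $\kappa=.1$ | $.2$ | $.3$ | $.5$ | $1$ | $\infty$ |
|---|---|---|---|---|---|---|---|
| 1 | .203 | 0 | 0 | .023 | .083 | .145 | .172 |
| 4 | .155 | 0 | .034 | .211 | .445 | .582 | .622 |
| $\to\infty$ | .144 | 0 | .102 | .648 | 1 | 1 | 1 |

By Theorem 6, no $\kappa$-minimax procedure can improve on these values.

**Remark.** The minimaxity in Theorems 1 and 6 is exact in each dimension, but the optimality is asymptotic. We have not studied the rate of convergence in Theorem 2 or the computation of the projection on (2.5).

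## References

Barlow, R. E., Bartholomew, D. J., Bremner, J. M., and Brunk, H. D. (1972). *Statistical Inference under Order Restrictions*. Wiley, New York.

Berger, J. (1982). Estimation in continuous exponential families: Bayesian estimation subject to risk restrictions and inadmissibility results. *Statistical Decision Theory and Related Topics III* **1**, 109–141. Academic Press, New York.

Berger, J. (1984). The robust Bayesian viewpoint (with discussion). *Robustness of Bayesian Analyses*, J. Kadane (ed.). North-Holland, Amsterdam.

Bhagwat, P., Strawderman, W. E., and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Clevenson, M., and Zidek, J. (1975). Simultaneous estimation of the means of independent Poisson laws. *Jour. Amer. Statist. Assoc.* **70**, 698–705.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inform. Theory* **59**, 7071–7096.

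DasGupta, A., and Bose, A. (1987). Γ-minimax and restricted-risk Bayes estimation of multiple Poisson means under ε-contaminations of the subjective prior. *Technical Report* **#87-7**, Department of Statistics, Purdue University.

Dupuis, P., and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, New York.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *Advances in Neural Information Processing Systems* **28**.

Efron, B., and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I: The Bayes case. *Jour. Amer. Statist. Assoc.* **66**, 807–815.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39**, 42–47.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* **14**, 188–205.

Grünwald, P. (2023). The e-posterior. *Phil. Trans. Roy. Soc. A* **381**.

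Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. Inform. Theory* **56**, 438–449.

Hodges, J. L., and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* **23**, 396–407.

Koenker, R., and Gu, J. (2026). Robustifying empirical Bayes. arXiv:2603.00704.

Lin, X., and Liu, C. (2024). Credible persuasion. *Jour. Political Economy* **132**.

Perlman, M. D., and Chaudhuri, S. (2012). Reversing the Stein effect. *Statist. Sci.* **27**, 135–143.

Russo, D., and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inform. Theory* **66**, 302–323.
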